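\documentclass[11pt]{amsart}
\usepackage[hmarginratio={1:1},vmarginratio={1:1},textwidth=400pt,heightrounded]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\NSP}{\mathrm{NSP}}
\newcommand{\rk}{\operatorname{rk}}

\title{Universal Spatiotemporal Sampling at Nearly the Nyquist Rate}
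\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let a signal on a finite abelian group of order $N$ evolve under a circular convolution operator. We prove that if $CL\log^2N\le m\le N/2$, then with high probability $m$ random sensors, read at $O(N\log^2N/m)$ consecutive times, determine every signal under every convolution operator whose eigenvalues have multiplicity at most $L$. The number of readings is $O(N\log^2N)$, where earlier universal constructions used on the order of $LN$. When the operator is an unknown member of this class, the readings still determine the signal, together with the eigenvalues at all frequencies present in it. Both results come from a deterministic theorem: if a sensor set has the null space property of order $s$ with a bounded constant, then under any convolution operator its first $O(N/s)$ rounds of readings determine all later ones. We also show that only cosets of subgroups are universal with exactly $N$ readings, and that for prime $N$ a universal scheme with at most $N/2$ rounds needs at least $\log_4N$ sensors.
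\end{abstract}

\maketitle

\section{Introduction}

Throughout, $(I,+)$ is a finite abelian group of order $N\ge2$, and $\{\be_i:i\in I\}$ is the standard basis of $\ell^2(I)$. A circular convolution operator is a map $\bA\bff=\mathbf a*\bff$ with $\mathbf a\in\ell^2(I)$. These are exactly the operators that are diagonal in the basis of characters, and their eigenvalues are arbitrary complex numbers. We write $M_\bA$ for the largest multiplicity of an eigenvalue. For $\Omega\subset I$ and an integer $T\ge1$, consider
\begin{equation}\label{Y}
Y=\{\bA^t\be_i:\ i\in\Omega,\ 0\le t<T\}.
\end{equation}

\begin{definition}
The set $\Omega$ is admissible for $\bA$ if $Y$ is a frame for $\ell^2(I)$, that is, a spanning set, for some $T$. The pair $(\Omega,T)$ is universal of order $L$ if $Y$ is a frame for every circular convolution operator with $M_\bA\le L$.
\end{definition}

Tang \cite{Tang} asked for minimal sensor sets and numbers of iterations that make \eqref{Y} a frame, and introduced universal sets. A universal pair of order $L\le N$ must satisfy $|\Omega|\ge L$ and $|\Omega|T\ge N$. Her results concern the first inequality. Ours concern the second.

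\begin{problem}\label{prob}
Given $I$, $L$ and a number $m$ of sensors, how small can $T$ be in a universal pair of order $L$ with $|\Omega|=m$? Can $mT$ be close to $N$?
\end{problem}

The problem comes from dynamical sampling \cite{LV,ADK,ACMT,survey}. A state $\bff$ becomes $\bA^t\bff$ at time $t$, and sensors on $\Omega$ supply the \emph{readings} $(\bA^t\bff)(i)$, $i\in\Omega$, $0\le t<T$. The aim is to replace sensors by time. A full grid takes $N$ readings at one instant, so the best one can hope for is that $m$ sensors need $N/m$ rounds. We call this the Nyquist rate. Problem \ref{prob} asks how close to it we can come if the sensors are installed before the dynamics is chosen.

\subsection{Contribution}
We answer Problem \ref{prob} within a factor $O(\log^2N)$, for every finite abelian group and every $m$ with $CL\log^2N\le m\le N/2$.

\begin{enumerate}
\item Suppose that $\Omega$ has the null space property of compressed sensing, of order $s$ and with a bounded constant. Then $T=O(N/s)$ works for every convolution operator for which $\Omega$ is admissible, and in particular whenever $M_\bA\le s$ (Theorem \ref{main}). Nothing is assumed about the location or separation of the eigenvalues. Under this hypothesis the order $N/s$ cannot be improved.
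\item For $m$ in the range above, a random set of $m$ sensors is with high probability universal of order $L$ with $mT=O(N\log^2N)$ (Theorem \ref{random}).
\item With the same parameters, the operator need not be known. The readings determine $\bff$, and the eigenvalues of $\bA$ on the Fourier support of $\bff$, among all pairs $(\bA,\bff)$ with $M_\bA\le L$ (Corollary \ref{blind}). This is a uniqueness statement, with no exceptional set.
\item Some loss is unavoidable. A universal pair has $|\Omega|T=N$ only if $\Omega$ is a coset (Theorem \ref{coset}). For prime $N$, fixed $L$ and fixed $0<\gamma\le1/2$, the least number of sensors for $T=\lfloor\gamma N\rfloor$ has exact order $\log N$ (Proposition \ref{prime}).
\end{enumerate}

The main tool is Proposition \ref{bank}. For any $n$ complex numbers, with no value repeated more than $\sigma$ times, it gives polynomials of degree $O(n/\sigma)$ that separate them into overlapping groups of size $O(\sigma)$. Applied to the readings as filters in time, these polynomials turn one problem with $N$ unknowns into a family of nearly sparse problems.

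\subsection{Related Work}
Aldroubi, Davis and Krishtal \cite{ADK} showed that sampling on a subgroup of a cyclic group attains the Nyquist rate when the eigenvalues at aliased frequencies are distinct. For higher multiplicity, Tang \cite{Tang} identified the universal sets of $L$ sensors on $\Z_d$ with the full spark row sets of the Fourier matrix. There $T$ is the number of distinct eigenvalues, which can be close to $N$. Her unions of periodic sets use $LN$ readings. She also observed that restricted isometries give universal admissible sets. We show that they control the observation time as well.

Short observation times are known when the operator is fixed first and the sensors are generic or Gaussian linear functionals; see \cite{JST,CEMMR} for the corresponding rank and singular value estimates. Random space-time sampling of bandlimited signals under a given diffusion is studied in \cite{HNT}. In these results the exceptional set of sensors depends on the operator. In Problem \ref{prob}, all $N$ eigenvalues may be tuned against the sensors.

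For unknown operators, Prony-type algorithms appear in \cite{AK,TangID,BH}. They require nondegenerate data, and they recover the operator, as opposed to its unordered spectrum, by using additional structure such as a low-pass kernel or specially designed sampling vectors.

The null space property is taken from \cite{CDD}. Our probabilistic input is a theorem of Burstein, Iosevich and Krause \cite{BIK}, which improves that of Haviv and Regev \cite{HR}. Filtering equally spaced frequencies into sparse groups is a standard device in sparse Fourier algorithms \cite{HIKP}. Our grouping of nested squares is in the spirit of the decompositions into annular regions in \cite{Korevaar,AMNSW}. We know of no earlier bound of the form in Theorem \ref{main}.

\subsection{Preliminaries and Notation}
Let $\hat I$ be the group of characters of $I$. We put
$$\hat\bff(\xi)=N^{-1/2}\sum_{i\in I}\bff(i)\overline{\xi(i)},\qquad \xi\in\hat I,$$
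and index the eigenvalues of $\bA$ so that $\widehat{\bA\bff}(\xi)=\lambda_\xi\hat\bff(\xi)$. The restriction of a vector $\bx$ to a set $S$ is $\bx_S$. All norms use counting measure. The letter $C$ denotes an absolute constant that may change between occurrences, while $C_0$ and $C_1$ are fixed.

We have $\langle\bff,\bA^t\be_i\rangle=((\bA^*)^t\bff)(i)$, and $\bA^*$ is a convolution operator with the same multiplicities as $\bA$. Hence $(\Omega,T)$ is universal of order $L$ if and only if, whenever $M_\bA\le L$, the only signal whose readings vanish for $0\le t<T$ is $\mathbf 0$.

\begin{definition}\label{nsp}
Let $1\le s\le N$ be an integer and let $\rho\ge1$. The set $\Omega$ has the null space property $\NSP(s,\rho)$ if
$$\|\hat\bff_S\|_1\le\rho\,\|\hat\bff_{S^c}\|_1$$
for every $\bff$ vanishing on $\Omega$ and every $S\subset\hat I$ with $|S|\le s$.
\end{definition}

This property implies that no nonzero signal with at most $s$ frequencies vanishes on $\Omega$. Conversely, the latter condition implies $\NSP(s,\rho)$ for some finite $\rho$, since all norms on a finite-dimensional space are equivalent.

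\subsection{Organization}
Section \ref{filters} constructs the filters. Sections \ref{known} and \ref{unknown} treat known and unknown operators. Section \ref{lower} contains the lower bounds. Section \ref{general} removes the group structure, and Section \ref{conclusion} lists what remains open.

\section{Polynomial Filters for an Arbitrary Spectrum}\label{filters}

For the $n$th roots of unity, powers of the Dirichlet kernel of degree about $n/\sigma$ concentrate on about $\sigma$ points. For general points we measure concentration by comparing each polynomial with the largest member of its family. This is enough for our purposes, because a common nonvanishing factor can be absorbed into the unknown signal.

\begin{proposition}\label{bank}
There is an absolute constant $C_0\ge1$ with the following property. Let $n,\sigma\ge1$ be integers, and let $\lambda_1,\dots,\lambda_n$ be complex numbers among which no value occurs more than $\sigma$ times. Let $E\subset\CC$ be a finite set containing them. Then there are $\kappa\le\max(1,2n/\sigma)$ polynomials $p_1,\dots,p_\kappa$, of degree at most $4n/\sigma$ and without zeros in $E$, such that the numbers
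$$\phi_{kj}=\frac{|p_k(\lambda_j)|}{\max_l|p_l(\lambda_j)|}$$
satisfy
\begin{equation}\label{sums}
\sum_{k=1}^\kappa\phi_{kj}^3\le C_0\ \text{ for every }j,\qquad
\sum_{j=1}^n\phi_{kj}^3\le C_0\sigma\ \text{ for every }k.
\end{equation}
\end{proposition}

\begin{proof}
If $n\le\sigma$, take $\kappa=1$ and $p_1=1$. Assume $n>\sigma$. We call the $\lambda_j$ \emph{nodes} and count them with repetition. A \emph{square} is a half-open dyadic square in $\CC$, and $\ell_Q$ is the side of $Q$. After a translation, one square contains all the nodes.

\smallskip\noindent\emph{Step 1: a local scale.}
Call a square heavy if it contains more than $\sigma$ nodes. Sufficiently small squares are not heavy, so every heavy square contains a minimal heavy square. The minimal ones are disjoint. Choose in each a point that is not a node, and let $Z$ be the set of chosen points. Then $1\le|Z|\le n/\sigma$, and a square that misses $Z$ contains at most $\sigma$ nodes. Put
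$$\delta(\zeta)=\operatorname{dist}(\zeta,Z),\qquad \delta_j=\delta(\lambda_j)>0.$$
Fix an ordering of $Z$. Let $c_Q$ be the first point of $Z$ in $Q$ if there is one, and the centre of $Q$ otherwise.

\smallskip\noindent\emph{Step 2: two summation estimates.}
For $\zeta\in\CC$ and $b>0$, define
$$K(Q;\zeta,b)=\frac{\ell_Q\,b}{(|c_Q-\zeta|+\ell_Q+b)^2},\qquad K_j(Q)=K(Q;\lambda_j,\delta_j).$$
Every point of $Q$ is within $\sqrt2\,\ell_Q$ of $c_Q$. Comparison with an area integral therefore gives
$$\sum_{Q:\,\ell_Q=\ell}K(Q;\zeta,b)^3\le C\ell b^3\int_\CC\frac{dw}{(|w-\zeta|+\ell+b)^6}\le\frac{C\ell b^3}{(\ell+b)^4}.$$
Summing over $\ell\in2^\Z$, we obtain
\begin{equation}\label{kernel}
\sum_QK(Q;\zeta,b)^3\le C\qquad\text{for all }\zeta\text{ and }b.
\end{equation}

Let $Q'_j$ be the square containing $\lambda_j$ with side in $(\delta_j/4,\delta_j/2]$. Its diameter is less than $\delta_j$, so it misses $Z$. Thus a given square equals $Q'_j$ for at most $\sigma$ indices $j$. For any square $Q$,
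$$|c_Q-c_{Q'_j}|+\ell_Q+\ell_{Q'_j}\le2\,(|c_Q-\lambda_j|+\ell_Q+\delta_j),$$
and hence $K_j(Q)\le16\,K(Q'_j;c_Q,\ell_Q)$. Two applications of \eqref{kernel} now give an absolute constant $C_1$ such that
\begin{equation}\label{loads}
\sum_QK_j(Q)^3\le C_1\ \text{ for all }j,\qquad \sum_jK_j(Q)^3\le C_1\sigma\ \text{ for all }Q.
\end{equation}
We call the second sum the \emph{load} of $Q$. The total load of all squares is at most $C_1n$.

\smallskip\noindent\emph{Step 3: blocks.}
For each $j$, choose a point of $Z$ nearest to $\lambda_j$. Let $Q_j$ be the square containing that point with side in $(\delta_j/2,\delta_j]$. Then
\begin{equation}\label{home}
|\lambda_j-c_{Q_j}|\le3\delta_j.
\end{equation}
For $z\in Z$, the \emph{chain} of $z$ consists of the squares $Q$ with $c_Q=z$ whose sides lie in $[\min_j\ell_{Q_j},\max_j\ell_{Q_j}]$. If $z$ is the first point of $Z$ in a square, it is also first in every smaller square containing it. So each chain is a finite nested sequence whose sides are consecutive powers of two. Different chains have no square in common.

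Go along each chain in order of size and cut it into \emph{blocks}, closing a block as soon as its total load exceeds $C_1\sigma$. By \eqref{loads}, every block has load at most $2C_1\sigma$. All blocks but at most one per chain have load above $C_1\sigma$. There are therefore at most $n/\sigma+|Z|\le2n/\sigma$ blocks. Say that $\lambda_j$ \emph{belongs} to the block containing $Q_j$. Discard the blocks to which no node belongs, and call the others $\mathcal B_1,\dots,\mathcal B_\kappa$.

\smallskip\noindent\emph{Step 4: a rational function for each block.}
Fix $k$, and suppose that $\mathcal B_k$ lies in the chain of $z$. Among the nodes belonging to $\mathcal B_k$, let $u$ minimize $\delta$ and let $v$ maximize it. Put $a=\delta(u)$ and $b=\delta(v)$. Choose $u_k,v_k\notin E$ with $|u_k-u|\le a/4$ and $|v_k-v|\le b/4$, and define
$$R_k(\zeta)=\frac{b}{(\zeta-u_k)(\zeta-v_k)}.$$
If $\lambda_j$ belongs to $\mathcal B_k$, then \eqref{home} and $a\le\delta_j\le b$ give $|\lambda_j-u_k|\le7\delta_j$ and $|\lambda_j-v_k|\le7b$. Since every node belongs to some block,
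\begin{equation}\label{below}
\max_l|R_l(\lambda_j)|\ge\frac1{49\,\delta_j}\qquad\text{for every }j.
\end{equation}

We claim that every node, whether or not it belongs to $\mathcal B_k$, satisfies
\begin{equation}\label{above}
\min\{1,\ \delta_j|R_k(\lambda_j)|\}\le C\max_{Q\in\mathcal B_k}K_j(Q).
\end{equation}
Put $D=|\lambda_j-z|$, so that $D\ge\delta_j$. For every $\tau\in[a,b]$ the block contains a square with side in $(\tau/2,\tau]$, because it does so for $\tau=a$ and $\tau=b$ and its sides are consecutive. Hence
\begin{equation}\label{tau}
\max_{Q\in\mathcal B_k}K_j(Q)\ge\frac{\tau\delta_j}{8(D+\tau)^2},\qquad a\le\tau\le b.
\end{equation}
If $|\lambda_j-u|\le a/2$, then $\delta_j\ge a/2$ and $D\le7a/2$. The right side of \eqref{tau} at $\tau=a$ is then at least $1/324$, and \eqref{above} follows. The case $|\lambda_j-v|\le b/2$ is the same with $\tau=b$. In the remaining case,
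$$D+a\le|\lambda_j-u|+4a\le9|\lambda_j-u|\le18|\lambda_j-u_k|,$$
and likewise $D+b\le18|\lambda_j-v_k|$. Let $\tau$ be the point of $[a,b]$ nearest to $D$. Then
$$|R_k(\lambda_j)|\le324\,\frac{b}{(D+a)(D+b)}\le324\,\frac{4\tau}{(D+\tau)^2}.$$
For the last inequality, note that $1/a$, $1/D$ or $b/D^2$ lies between the two fractions according as $D\le a$, $a\le D\le b$ or $D\ge b$. Together with \eqref{tau}, this proves \eqref{above}.

\smallskip\noindent\emph{Step 5: clearing denominators.}
Set $p_k(\zeta)=R_k(\zeta)\prod_{l=1}^\kappa(\zeta-u_l)(\zeta-v_l)$. This is a polynomial of degree $2\kappa-2$ without zeros in $E$. The common product cancels in $\phi_{kj}$, so \eqref{below} and \eqref{above} give
$$\phi_{kj}^3\le\min\{1,\ 49\,\delta_j|R_k(\lambda_j)|\}^3\le C\sum_{Q\in\mathcal B_k}K_j(Q)^3.$$
The blocks are disjoint families of squares, so the sum over $k$ is at most $CC_1$. The sum over $j$ is at most $C$ times the load of $\mathcal B_k$, hence at most $2CC_1\sigma$.
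\end{proof}

Taking powers makes the separation as sharp as we wish.

\begin{corollary}\label{sharp}
In the setting of Proposition \ref{bank}, let $0<\varepsilon\le1/2$. There are polynomials $P_1,\dots,P_\kappa$ of degree at most $C(n/\sigma)\log(1/\varepsilon)$ without zeros in $E$, and sets $S_k\subset\{1,\dots,n\}$ with $|S_k|\le8C_0\sigma$, with the following property. For every $j$ there is an index $k^*$ such that $j\in S_{k^*}$ and
\begin{equation}\label{leak}
\sum_{k:\,j\notin S_k}|P_k(\lambda_j)|\le\varepsilon\,|P_{k^*}(\lambda_j)|.
\end{equation}
\end{corollary}

\begin{proof}
Take $P_k=p_k^\nu$ with $\nu=3+\lceil\log_2(C_0/\varepsilon)\rceil$, and $S_k=\{j:\phi_{kj}\ge1/2\}$. The second bound in \eqref{sums} gives $|S_k|\le8C_0\sigma$. Choose $k^*$ with $\phi_{k^*j}=1$. The first bound gives $\sum_{k:\,j\notin S_k}\phi_{kj}^\nu\le2^{3-\nu}C_0\le\varepsilon$, which is \eqref{leak}.
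\end{proof}

\section{Known Operator Case}\label{known}

Admissibility alone says little about time. On $\Z_d$, the set $\{0,\dots,L-1\}$ is admissible whenever $M_\bA\le L$ \cite{Tang}. Yet under the cyclic shift, whose eigenvalues are distinct, the signal $\be_L$ avoids these sensors for $d-L$ rounds. The next theorem shows that such a delay is possible only when the constant $\rho$ in Definition \ref{nsp} is large.

\begin{theorem}\label{main}
Let $\Omega\subset I$ have $\NSP(s,\rho)$, and let $\bA$ be any circular convolution operator. Suppose that $\hat\bff$ has at most $n$ nonzero entries and that $\bA^t\bff$ vanishes on $\Omega$ for
$$0\le t\le C\,\frac ns\,\log(2\rho).$$
Then $\bA^t\bff$ vanishes on $\Omega$ for all $t\ge0$. If moreover $M_\bA\le s$, then $\bff=\mathbf0$.

Consequently, if $T>C(N/s)\log(2\rho)$, then $(\Omega,T)$ is universal of order $s$, and $Y$ is a frame for every convolution operator for which $\Omega$ is admissible.
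\end{theorem}

\begin{proof}
Put $\sigma=\lfloor s/(8C_0)\rfloor$. Let $h$ be the monic polynomial with one root at each value that $\lambda_\xi$ takes more than $\sigma$ times on the support of $\hat\bff$. Then $\deg h\le n/(\sigma+1)\le8C_0n/s$. We show that $\bg=h(\bA)\bff$ is zero.

Suppose not. Then $\sigma\ge1$, so $\sigma\ge s/(16C_0)$. On the support of $\hat\bg$, no eigenvalue occurs more than $\sigma$ times. Apply Corollary \ref{sharp} to these eigenvalues with $\varepsilon=1/(2\rho)$. It gives polynomials $P_k$ and sets $S_k\subset\hat I$ with $|S_k|\le s$. Since $\deg(P_kh)\le C(n/s)\log(2\rho)$, each signal $P_k(\bA)\bg$ vanishes on $\Omega$. Its Fourier transform is $P_k(\lambda_\xi)\hat\bg(\xi)$. Apply the null space property with the set $S_k$, sum over $k$, and use \eqref{leak}:
$$\Sigma:=\sum_k\sum_{\xi\in S_k}|P_k(\lambda_\xi)\hat\bg(\xi)|
\le\rho\sum_\xi|\hat\bg(\xi)|\sum_{k:\,\xi\notin S_k}|P_k(\lambda_\xi)|\le\rho\varepsilon\Sigma=\frac\Sigma2.$$
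But $\Sigma>0$, because the $S_k$ cover the support of $\hat\bg$ and no $P_k$ vanishes at its eigenvalues. This contradiction proves $h(\bA)\bff=\mathbf0$.

Division by $h$ now shows that, for every polynomial $P$, the signal $P(\bA)\bff$ is a combination of the $\bA^t\bff$ with $t<\deg h$. So it vanishes on $\Omega$. In particular, the component of $\bff$ in each eigenspace vanishes on $\Omega$. If $M_\bA\le s$, these components have at most $s$ frequencies, and they are therefore zero. For the last assertion, take $n=N$ and apply the above to $\bA^*$.
\end{proof}

To produce sensor sets, we use the following case of \cite[Theorems 1.4 and 1.6]{BIK}. We have taken the matrix there to be the character table of $I$, the distortion to be $1/8$, and the failure exponent to be $1$.

\begin{theorem}[Burstein, Iosevich and Krause]\label{bik}
Let $1\le\beta\le N$ and $C\beta\log(2\beta)\log(2eN/\beta)\le m\le N/2$. With probability at least $1-C/N$, a uniformly random $m$-element set $\Omega\subset I$ satisfies
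\begin{equation}\label{rip}
\frac78\|\bg\|_2^2\le\frac Nm\|\bg_\Omega\|_2^2\le\frac98\|\bg\|_2^2
\qquad\text{whenever }\|\hat\bg\|_1^2\le\beta\|\bg\|_2^2.
\end{equation}
\end{theorem}

\begin{theorem}\label{random}
Let $I$ be any finite abelian group of order $N\ge2$.
\begin{enumerate}
\item For every integer $1\le L\le N$ there is a universal pair of order $L$ with
$$|\Omega|\le CL\log(2L)\log(2N/L),\qquad T\le CN/L.$$
\item If $L\ge1$ and $CL\log^2N\le m\le N/2$, then with probability at least $1-C/N$ a uniformly random $m$-element set $\Omega$ is universal of order $L$ with
$$T=\Big\lceil\frac{CN\log^2N}{m}\Big\rceil.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that \eqref{rip} holds with $\beta=4s$, and that $\bff\ne\mathbf0$ vanishes on $\Omega$. Then $\|\hat\bff\|_1>2\sqrt s\,\|\hat\bff\|_2\ge2\|\hat\bff_S\|_1$ for $|S|\le s$. Thus $\Omega$ has $\NSP(s,1)$. By Theorem \ref{bik}, there is an absolute constant $C'\ge5$ such that this happens with probability at least $1-C/N$ whenever $1\le s\le N$ and
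\begin{equation}\label{range}
C's\log(2s)\log(2N/s)\le m\le N/2.
\end{equation}
Note that \eqref{range} forces $4s\le N$.

For (1), take $s=L$ and the least $m$ allowed by the left inequality in \eqref{range}, and apply Theorem \ref{main}. If this $m$ exceeds $N/2$, or if $N$ is too small for the probability bound to be positive, take $\Omega=I$ and $T=1$ instead.

For (2), take $s=\lfloor m/(4C'\log^2N)\rfloor$. Then \eqref{range} holds, and $s\ge2L$ if $C\ge8C'$. Apply Theorem \ref{main} again.
\end{proof}

\begin{remark}
The result of \cite{BIK} is used only to supply sensor sets. Restricted isometries have the null space property \cite{CDD}, so the earlier theorem of \cite{HR} already gives (1) with $|\Omega|\le CL\log^2(2L)\log N$.
\end{remark}

Next we consider unions of periodic sets. For a subgroup $H\subset I$, let $H^\perp$ be the group of characters that are trivial on $H$.

\begin{corollary}\label{periodic}
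Let $H$ have index $q$, and let $\Omega\subset I$ be the preimage of a set $W\subset I/H$. If $(W,T)$ is universal of order $L$ on $I/H$, then $Y$ is a frame for every $\bA$ whose eigenvalues repeat at most $L$ times on each coset of $H^\perp$. For $L\le q$, one can choose $W$ and $T$ with
$$T\le Cq/L,\qquad|\Omega|\,T\le CN\log(2L)\log(2q/L).$$
\end{corollary}

\begin{proof}
The class of operators is closed under adjoints, so we may work with readings. For $\psi\in\hat I$, the projection $\bff\mapsto|H|^{-1}\sum_{y\in H}\overline{\psi(y)}\,\bff(\cdot+y)$ keeps the frequencies in $\psi H^\perp$. It commutes with $\bA$ and preserves vanishing on $\Omega$. Its range consists of the signals $\psi\bg$ with $\bg\in\ell^2(I/H)$. There $\bA$ acts on $\bg$ as a convolution operator with eigenvalues $\lambda_\xi$, $\xi\in\psi H^\perp$. Hence each projection of a signal with vanishing readings is zero. The bounds follow from Theorem \ref{random}(1) on $I/H$, the case $q=1$ being trivial.
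\end{proof}

For cyclic groups, \cite[Theorem 2.12]{Tang} treats such operators with $|W|=L$ and $T=q$. Corollary \ref{periodic} divides the time by a factor of order $L$, at the price of logarithmic factors in the number of sensors.

If $\Omega\ne I$, the frames $Y$ have no lower bound that is uniform in $\bA$, since $\bA$ may be arbitrarily close to the identity. The same filters show, however, that the poor conditioning can be removed by filtering in time and weighting in frequency.

\begin{theorem}\label{stable}
Let $1\le L\le N$, and let an $m$-element set $\Omega$ satisfy \eqref{rip} with an integer $\beta\ge16C_0^2L$. For every $\bA$ with $M_\bA\le L$ there are at most $2N/L$ polynomials $P_k$, of degree at most $12N/L$, and an invertible convolution operator $\mathbf W$, all depending only on $\bA$ and $L$, such that
$$\frac34\|\mathbf W\bff\|_2^2\le\frac Nm\sum_k\big\|(P_k(\bA)\bff)_\Omega\big\|_2^2\le\frac32\|\mathbf W\bff\|_2^2\qquad\text{for all }\bff.$$
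\end{theorem}

\begin{proof}
Apply Proposition \ref{bank} to all the eigenvalues, with $\sigma=L$. Put $P_k=p_k^3$ and $\mathbf W=(\sum_kP_k(\bA)^*P_k(\bA))^{1/2}$. Let $\bg_k=P_k(\bA)\bff$ and $\mathcal E=\sum_k\|\bg_k\|_2^2=\|\mathbf W\bff\|_2^2$. With $w(\xi)=\max_k|\hat\bg_k(\xi)|$, we have $|\hat\bg_k(\xi)|=w(\xi)\phi_{k\xi}^3$ and $\|w\|_2^2\le\mathcal E$. By Cauchy--Schwarz and \eqref{sums},
\begin{equation}\label{ratio}
\sum_k\|\hat\bg_k\|_1^2\le\sum_k\Big(\sum_\xi\phi_{k\xi}^3\Big)\Big(\sum_\xi w(\xi)^2\phi_{k\xi}^3\Big)\le C_0^2L\,\mathcal E\le\frac{\beta\mathcal E}{16}.
\end{equation}
Call $k$ bad if $\|\hat\bg_k\|_1^2>\beta\|\bg_k\|_2^2$. By \eqref{ratio}, the bad indices contribute at most $\mathcal E/16$ to $\mathcal E$. Applying \eqref{rip} to the others gives the lower bound, since $\frac78\cdot\frac{15}{16}\ge\frac34$.

For a bad $k$, arrange the entries of $\hat\bg_k$ by decreasing modulus and split them into groups of $\beta$. The $\ell^2$ norms of the groups add up to at most $\|\bg_k\|_2+\beta^{-1/2}\|\hat\bg_k\|_1\le2\beta^{-1/2}\|\hat\bg_k\|_1$. Since \eqref{rip} applies to each group, $\frac Nm\|(\bg_k)_\Omega\|_2^2\le\frac{9}{2\beta}\|\hat\bg_k\|_1^2$. The sum over all $k$ is therefore at most $(\frac98+\frac9{32})\mathcal E\le\frac32\mathcal E$.
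\end{proof}

\section{Unknown Operator Case}\label{unknown}

When the operator is unknown we must distinguish two trajectories $\bA^t\bff$ and $\bB^t\bg$. Each Fourier coefficient of their difference is a sum of two exponentials, which may nearly cancel. We handle this by multiplying filters, and the argument works for recurrences of any order.

For a sequence $(\bu_t)_{t\ge0}$ in $\ell^2(I)$ and a polynomial $P(z)=\sum_tc_tz^t$, write $\bu[P]=\sum_tc_t\bu_t$.

\begin{definition}
The sequence $(\bu_t)$ has order at most $r$ if for every $\xi\in\hat I$ there is a monic polynomial $q_\xi$ of degree at most $r$ such that $\widehat{\bu[q_\xi P]}(\xi)=0$ for all polynomials $P$.
\end{definition}

In other words, each Fourier coefficient obeys its own linear recurrence of order at most $r$. Repeated roots are allowed. Solutions of a discrete wave equation $\bu_{t+2}=\bA\bu_{t+1}-\bu_t$ have order at most $2$.

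\begin{theorem}\label{order}
Let $\Omega\subset I$ have $\NSP(s,\rho)$, and let $(\bu_t)$ have order at most $r$, where $r\ge1$. If $\bu_t$ vanishes on $\Omega$ for
$$0\le t\le Cr^2\,\frac Ns\,\log(2\rho),$$
then $\bu_t$ vanishes on $\Omega$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Put $\sigma=\lfloor s/(8C_0r)\rfloor$ and start with $h=1$. As long as some $\lambda$ is a root of more than $\sigma$ of the polynomials $q_\xi$, multiply $h$ by $z-\lambda$ and divide each $q_\xi$ having this root by $z-\lambda$. Every step lowers $\sum_\xi\deg q_\xi$ by at least $\sigma+1$, so the process ends with
$$\deg h\le\frac{rN}{\sigma+1}\le\frac{8C_0r^2N}s.$$
From now on $q_\xi$ denotes the final polynomial and $d_\xi$ its degree. Since $hq_\xi$ is a multiple of the original polynomial, the linear functional
$$\Lambda_\xi(P)=\widehat{\bu[hP]}(\xi)$$
vanishes on the multiples of $q_\xi$. It suffices to prove that every $\Lambda_\xi$ is zero. Indeed, $\bu[hP]=\mathbf0$ then holds for all $P$, so every $\bu_t$ is a combination of the terms with index less than $\deg h$.

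If $d_\xi=0$, then $\Lambda_\xi=0$. So we may assume $r'=\max_\xi d_\xi\ge1$. This forces $\sigma\ge1$, and hence $\sigma\ge s/(16C_0r)$. List the roots of $q_\xi$ with multiplicity as $\lambda_{\xi,1},\dots,\lambda_{\xi,d_\xi}$. For each $j\le r'$, apply Corollary \ref{sharp} to the numbers $\lambda_{\xi,j}$ with $d_\xi\ge j$. Take $\varepsilon=1/(2\rho)$, and let $E$ be the set of all roots of all the $q_\xi$. We obtain polynomials $P_{j,k}$ and sets $S_{j,k}\subset\{\xi:d_\xi\ge j\}$. For a tuple $\bk=(k_1,\dots,k_{r'})$, put
$$P_\bk=\prod_{j=1}^{r'}P_{j,k_j},\qquad S_\bk=\bigcup_{j=1}^{r'}S_{j,k_j}.$$
Then $|S_\bk|\le8C_0\sigma r\le s$ and $\deg P_\bk\le Cr^2(N/s)\log(2\rho)$.

Fix $0\le t<r$ and define $\bx_\bk(\xi)=\Lambda_\xi(z^tP_\bk)$. The vector $\bx_\bk$ is the Fourier transform of $\bu[hz^tP_\bk]$, which vanishes on $\Omega$ by hypothesis. We claim that for every $\xi$,
\begin{equation}\label{tensor}
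\sum_{\bk:\,\xi\notin S_\bk}|\bx_\bk(\xi)|\le\varepsilon\sum_{\bk:\,\xi\in S_\bk}|\bx_\bk(\xi)|.
\end{equation}

This is trivial if $d_\xi=0$. Otherwise, for $j\le d_\xi$, let $k_j^*$ be the index given by \eqref{leak} for $\lambda_{\xi,j}$, and set $\theta_{j,k}=P_{j,k}(\lambda_{\xi,j})/P_{j,k_j^*}(\lambda_{\xi,j})$. Thus $\xi\in S_{j,k_j^*}$ and
\begin{equation}\label{theta}
\sum_{k:\,\xi\notin S_{j,k}}|\theta_{j,k}|\le\varepsilon.
\end{equation}
The polynomial
$$z^t\prod_{j\le d_\xi}\big(P_{j,k_j}-\theta_{j,k_j}P_{j,k_j^*}\big)\prod_{j>d_\xi}P_{j,k_j}$$
is a multiple of $q_\xi$, because the $j$th factor of the first product vanishes at $\lambda_{\xi,j}$. Expanding it and applying $\Lambda_\xi$ gives
$$|\bx_\bk(\xi)|\le\sum_{\emptyset\ne J\subset\{1,\dots,d_\xi\}}|\bx_{\bk^J}(\xi)|\prod_{j\in J}|\theta_{j,k_j}|,$$
where $\bk^J$ is $\bk$ with $k_j$ replaced by $k_j^*$ for $j\in J$.

Sum this over the tuples $\bk$ with $\xi\notin S_\bk$. Every tuple $\bk'=\bk^J$ on the right has $\xi\in S_{\bk'}$. Also $k_j\ne k_j^*$ for all $j\le d_\xi$, so $\bk'$ determines $J=\{j\le d_\xi:k_j'=k_j^*\}$ and the entries of $\bk$ outside $J$. Summing over the remaining entries with \eqref{theta}, we find that the total coefficient of $|\bx_{\bk'}(\xi)|$ is at most $\varepsilon^{|J|}\le\varepsilon$. This proves \eqref{tensor}.

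The null space property and \eqref{tensor} now give
$$\sum_\bk\|(\bx_\bk)_{S_\bk}\|_1\le\rho\sum_\bk\|(\bx_\bk)_{S_\bk^c}\|_1\le\frac12\sum_\bk\|(\bx_\bk)_{S_\bk}\|_1.$$
Hence every $\bx_\bk$ is zero. So $\Lambda_\xi(z^tP_\bk)=0$ for all $\xi$, all $\bk$ and all $0\le t<r$. Since $P_\bk$ is coprime to $q_\xi$, the polynomials $z^tP_\bk$ with $t<r$ span $\CC[z]/(q_\xi)$. Therefore $\Lambda_\xi=0$.
\end{proof}

\begin{corollary}\label{blind}
Let $\Omega$ have $\NSP(s,\rho)$ with $s\ge2L$. Let $\bA,\bB$ be circular convolution operators with $M_\bA,M_\bB\le L$, and let $\bff,\bg\in\ell^2(I)$. Suppose that
$$(\bA^t\bff)_\Omega=(\bB^t\bg)_\Omega\qquad\text{for }0\le t\le C\,\frac Ns\,\log(2\rho).$$
Then $\bff=\bg$, and $\bA$ and $\bB$ have the same eigenvalue at every $\xi$ with $\hat\bff(\xi)\ne0$. In particular, $\bA=\bB$ if $\hat\bff$ has no zeros.

If $CL\log^2N\le m\le N/2$, then with probability at least $1-C/N$ a uniformly random $m$-element set has this uniqueness property, for all such $\bA,\bB,\bff,\bg$ at once, with $\lceil CN\log^2N/m\rceil$ rounds of readings.
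\end{corollary}

\begin{proof}
The sequence $\bu_t=\bA^t\bff-\bB^t\bg$ has order at most $2$. By Theorem \ref{order}, $\bu[P]$ vanishes on $\Omega$ for every $P$. Given $\lambda\in\CC$, choose $P$ equal to $1$ at $\lambda$ and to $0$ at all other eigenvalues of $\bA$ and $\bB$. Then $\bu[P]=\bff_\lambda-\bg_\lambda$, where $\bff_\lambda$ and $\bg_\lambda$ are the orthogonal projections of $\bff$ onto $\ker(\bA-\lambda)$ and of $\bg$ onto $\ker(\bB-\lambda)$. This signal has at most $2L\le s$ frequencies, so it is zero. Summing over $\lambda$ gives $\bff=\bg$. Summing with weights $\lambda$ gives $\bA\bff=\bB\bff$. For the last assertion, use the value of $s$ in the proof of Theorem \ref{random}(2).
\end{proof}

An eigenvalue at a frequency absent from $\bff$ has no effect on the trajectory, so it could not be read off even with sensors at every point.

\section{Lower Bounds}\label{lower}

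We first check that the order $N/s$ in Theorem \ref{main} is correct for $\rho=1$. On $\Z_d$, let $\Omega$ be the complement of an interval of $w=\lfloor d/(2s)\rfloor$ points. As in \cite{DS}, a signal vanishing on $\Omega$ satisfies
$$\|\hat\bff\|_\infty\le wd^{-1/2}\|\bff\|_\infty\le\frac wd\|\hat\bff\|_1\le\frac1{2s}\|\hat\bff\|_1.$$
So $\Omega$ has $\NSP(s,1)$. Nevertheless, the shift hides a point mass for $w$ rounds.

The next result applies to every placement of the sensors. It shows that the uniform scheme of \cite{ADK} is the only universal scheme that attains the Nyquist rate exactly.

\begin{theorem}\label{coset}
Suppose that $|\Omega|\,T=N$. Then $(\Omega,T)$ is universal of order $1$ if and only if $\Omega$ is a coset of a subgroup.
\end{theorem}

\begin{proof}
On a group of order $T$, one sensor read $T$ times is universal of order $1$, by the Vandermonde determinant. Corollary \ref{periodic} then gives the ``if'' part.

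For the converse, translate $\Omega$ so that $0\in\Omega$. Let $H$ be the subgroup generated by $\Omega$, let $m=|\Omega|$, and put $\bv_\xi=(\xi(i))_{i\in\Omega}\in\CC^m$. Two vectors $\bv_\xi,\bv_\eta$ are parallel exactly when $\xi$ and $\eta$ lie in the same coset of $H^\perp$.

Let $\Delta$ be the determinant of the $N\times N$ matrix $(\lambda_\xi^t\,\xi(i))$, with rows indexed by $(t,i)$ and columns by $\xi$. It is a polynomial in the $\lambda_\xi$, and by hypothesis it is nonzero whenever they are distinct. By the Nullstellensatz, $\Delta$ is a nonzero constant times a product of factors of the form $\lambda_\xi-\lambda_\eta$. We show that such a factor cannot occur if $\bv_\xi$ and $\bv_\eta$ are linearly independent.

For $X\subset\hat I$, let $\Pi_X$ be the orthogonal projection onto the span of $\{\bv_\chi:\chi\in X\}$, and let $\rk X$ be its rank. The sum $\sum_\chi\bv_\chi\bv_\chi^*$ is $N$ times the identity, and $\|\bv_\chi\|_2^2=m$. Hence
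$$N\rk X=m|X|+\sum_{\chi\notin X}\|\Pi_X\bv_\chi\|_2^2.$$
So $|X|\le T\rk X$, with equality only if $\Pi_X\bv_\chi=\mathbf0$ for all $\chi\notin X$.

Now let $\bv_\xi,\bv_\eta$ be independent. For $X\subset\hat I\setminus\{\xi,\eta\}$, put $j=\rk(X\cup\{\xi,\eta\})-\rk X$. Then
\begin{equation}\label{matroid}
|X|\le T\rk X+j-2=(T-1)\rk X+\big(\rk(X\cup\{\xi,\eta\})-2\big).
\end{equation}
For $j=2$ this is the inequality just proved. For $j=0$ it is that inequality for $X\cup\{\xi,\eta\}$. For $j=1$ it holds because $|X|=T\rk X$ would force $j=2$.

The matroid partition theorem \cite{EF} states that the common ground set of matroids with rank functions $r_1,\dots,r_T$ can be partitioned into sets independent in the respective matroids if $|X|\le\sum_lr_l(X)$ for all $X$. The last term in \eqref{matroid} is the rank of $X$ modulo $\bv_\xi$ and $\bv_\eta$. So the vectors $\bv_\chi$, $\chi\in\hat I$, can be partitioned into $T$ independent families, one of which contains both $\bv_\xi$ and $\bv_\eta$.

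Give each family its own eigenvalue. Then $T$ rounds of readings determine each eigencomponent of a signal on $\Omega$, and by independence they determine the signal. Thus $\Delta\ne0$ at a point where $\lambda_\xi=\lambda_\eta$, which excludes this factor.

It follows that $\Delta\ne0$ whenever the eigenvalues are distinct within each coset of $H^\perp$. This can be arranged with only $|H^\perp|=N/|H|$ different eigenvalues in total. For such a choice the matrix has rank at most $mN/|H|$. Hence $|H|\le m$, and $\Omega=H$.
\end{proof}

For groups of prime order, even a constant saving of time has a logarithmic price.

\begin{proposition}\label{prime}
Let $d$ be prime. If $(\Omega,T)$ is universal of order $1$ on $\Z_d$ and $T\le d/2$, then $|\Omega|\ge\log_4d$. Consequently, for fixed $L\ge1$ and $0<\gamma\le1/2$, the least $|\Omega|$ for which $(\Omega,\lfloor\gamma d\rfloor)$ is universal of order $L$ is $\Theta(\log d)$ as $d\to\infty$ through the primes.
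\end{proposition}

\begin{proof}
Suppose $4^{|\Omega|}<d$. Divide $[0,1)$ into four equal half-open intervals. By the pigeonhole principle, two of the $d$ vectors $(ci/d\bmod1)_{i\in\Omega}$, $c\in\Z_d$, fall in the same interval in every coordinate. Their difference gives $c\ne0$ such that $c\Omega$ misses all residues in $[d/4,3d/4]$. So $\Omega$ misses a progression with difference $c^{-1}$ and at least $\lfloor d/2\rfloor\ge T$ terms. Translation by $c^{-1}$ has distinct eigenvalues and moves a point mass along this progression. This contradicts universality.

The matching upper bound is Theorem \ref{random}(1), applied with order $\max(L,\lceil2C/\gamma\rceil)$.
\end{proof}

\begin{remark}
For random sensors, both logarithms in \eqref{range} can be necessary. Let $I=\Z_2^n$ and $L=2^k$ with $\min(k,n-k)\ge12\log_2n$. By \cite[Theorem 3.1]{BLLMR}, there is $c>0$ such that, with probability $1-o(1)$, some nonzero signal with at most $L$ frequencies vanishes on a Bernoulli set of expected size $cL\log L\log(N/L)$. Such a set is not universal of order $L$ for any $T$.
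\end{remark}

\section{General Case}\label{general}

The proofs of Theorems \ref{main} and \ref{order} use the group only through Definition \ref{nsp}. Let $\mathbf\Phi\in\CC^{m\times N}$ be any matrix, with columns $\bv_1,\dots,\bv_N$. Say that it has $\NSP(s,\rho)$ if $\|\bx_S\|_1\le\rho\|\bx_{S^c}\|_1$ for all $\bx\in\ker\mathbf\Phi$ and $|S|\le s$. Both proofs apply unchanged when $\bx$ replaces $\hat\bff$, diagonal matrices replace convolution operators, and $\mathbf\Phi\bx=\mathbf0$ replaces vanishing on $\Omega$. This covers all operators that are diagonal in a given basis, such as the functions of a graph Laplacian, provided the sampled basis matrix has the null space property. In matrix language, Theorem \ref{main} reads as follows.

\begin{corollary}
Let $\mathbf\Phi$ have $\NSP(s,\rho)$, and let $\lambda_1,\dots,\lambda_N$ be any complex numbers among which no value occurs more than $s$ times. If $n<sT/(C\log(2\rho))$, then any $n$ of the vectors
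$$(1,\lambda_j,\dots,\lambda_j^{T-1})\otimes\bv_j,\qquad j=1,\dots,N,$$
are linearly independent.
\end{corollary}

These vectors are the columns of a Khatri--Rao product. The classical lower bound for its Kruskal rank is additive in the Kruskal ranks of the factors \cite{SB}, while multiplicative bounds hold for generic factors \cite{JST}. For bounded $\rho$, the corollary gives a multiplicative bound for every Vandermonde factor with distinct nodes.

\section{Concluding Remarks}\label{conclusion}

On every finite abelian group, once there are $CL\log^2N$ sensors, space can be traded for time with a loss of $O(\log^2N)$, simultaneously for all convolution operators of multiplicity at most $L$. This holds whether or not the operator is known.

Several questions remain. For prime order we have determined the optimal loss only when $L$ and $T/N\le1/2$ are fixed. Through Theorem \ref{main}, any smaller or explicit sets with the null space property would give smaller or explicit universal pairs. We do not know whether the factor $r^2$ in Theorem \ref{order} can be replaced by $r$. Finally, Corollary \ref{blind} gives neither an efficient algorithm nor a noise estimate for an unknown operator.

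\end{document}
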